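\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\QR}{\mathcal Q^{\mathrm R}}
\newcommand{\QD}{\mathcal Q^{\mathrm D}}
\newcommand{\PiH}{\Pi_{\mathrm H}}
\newcommand{\PiM}{\Pi_{\mathrm M}}
\newcommand{\PiS}{\Pi_{\mathrm S}}
\newcommand{\KH}{\mathrm K_{\mathrm H}}
\newcommand{\KM}{\mathrm K_{\mathrm M}}
\newcommand{\KS}{\mathrm K_{\mathrm S}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\sI}{\mathrm I}
\newcommand{\sG}{\mathrm G}
\newcommand{\sB}{\mathrm B}
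\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\begin{document}
\title{On the Exact Scope of Dynamic Programming\\ for Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a robust Markov decision process, the controller and the adversary can each be history-dependent, Markov, or time-homogeneous. Wang, Si, Blanchet and Zhou gave sufficient conditions for the dynamic programming principle (DPP) in the nine resulting cases, assuming an S-rectangular ambiguity set. We give conditions that are necessary and sufficient for the DPP to hold for every reward at a fixed discount factor. The ambiguity set need not be rectangular or convex. For randomized and for deterministic controllers, our conditions cover all nine cases whenever the admissible kernels lie in an explicit open set of full measure. For a randomized history-dependent controller facing a time-homogeneous adversary, we need no assumption on the kernels, and we find a new way in which the DPP can hold without a one-step saddle point. Finally, we show that no checkable criterion exists for a single reward. Against a time-homogeneous adversary, the DPP is undecidable for Markov and for history-dependent controllers, even with three states and an S-rectangular set of ten kernels.
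\end{abstract}

\section{Introduction}

Distributionally robust reinforcement learning seeks policies that continue to work when the deployment environment differs from the training environment. The underlying model is a robust Markov decision process (RMDP), in which an adversary selects transition kernels from an ambiguity set. Most algorithms solve a robust Bellman equation. They solve the intended control problem only if the solution of that equation is the max-min value, a property known as the dynamic programming principle (DPP).

Wang, Si, Blanchet and Zhou \cite{WSBZ} studied how this property depends on the information available to the two players. They identified classes of models in which it always holds and gave counterexamples in the other classes. A modeler with a particular ambiguity set is left with two difficulties.
\begin{enumerate}
\item \textbf{The conditions are only sufficient.} A counterexample shows that some non-convex set violates the DPP. It does not say whether the set at hand does. Sets that couple different states are not covered, and \cite{WSBZ} lists them as an open direction.
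\item \textbf{There is no test for an instance.} Even when the reward and finitely many kernels are given, the DPP is a statement about infinite-horizon policies. It is not clear that a finite computation can verify it.
\end{enumerate}
We address the first difficulty by characterizing the ambiguity sets for which the DPP holds for all rewards. We then prove that the second difficulty cannot be removed.

\subsection{Results and Methodology}

Let $\cQ$ be the controller's set of action distributions and $\cP$ the ambiguity set. The robust Bellman equation is
\begin{equation}\label{eq:bellman}
u(s)=\max_{\phi\in\cQ}\min_{p\in\cP}\sum_a\phi(a)\big[r(s,a)+\gamma\,p_{s,a}\cdot u\big],\qquad s\in S.
\end{equation}
We call the DPP \emph{universal} if it holds for every reward $r$. Table \ref{tab:main} gives the exact conditions. They are defined in Section \ref{sec:dpp}, and each says that the adversary can hold the controller to the solution of \eqref{eq:bellman} for one step. In (C1) it can do so against each decision rule, and in (C2) against each mixture of rules. In (C3) one kernel works against all rules. In (C4) one prior on kernels works after every history.

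\begin{table}[ht]
\centering\small
\caption{The DPP is universal if and only if the listed condition holds for every reward. Assumptions are in brackets. No entry assumes that $\cP$ is rectangular or convex.}\label{tab:main}
\begin{tabular}{l|lll}
\toprule
&\multicolumn{3}{c}{Adversary}\\
Controller&History-dep.&Markov&Time-homogeneous\\
\midrule
History-dependent&(C1)&(C2) [$\cP$ positive]&(C3) [$\cP$ communicating]\\
&&&(C4) [$\cQ$ convex]\\[3pt]
Markov&(C1)&(C1)&(C3) [deterministic, $\cP$ communicating]\\
&&&(C3) [randomized, $\cP$ responsive]\\[3pt]
Time-homogeneous&(C1)&(C1)&(C1)\\
\bottomrule
\end{tabular}
\end{table}

Our contribution is in the three cases above the diagonal, where the controller is better informed than the adversary.

\textbf{Converse theorems.} For S-rectangular sets, (C3) is the sup-inf interchange assumed in Theorem 2 of \cite{WSBZ}. Theorem \ref{thm:main} shows that it is necessary. The proof changes the reward so that every action can be tried at no cost, and then builds a policy that beats the Bellman value under every kernel. The hardest case is the randomized Markov controller, which cannot use past observations. There we superpose perturbations at widely separated times and show that their effects form a linear space.

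\textbf{The DPP without a saddle point.} If some states are transient, (C3) is no longer necessary. Theorem \ref{thm:prior} gives the exact condition. For S-rectangular sets with fixed communicating classes, it reduces to a finite mixture of kernels that give the same probability to every cycle.

\textbf{Undecidability.} Theorem \ref{thm:undec} shows that the DPP for one given reward is undecidable. It applies to four of the five cases that the tables of \cite{WSBZ} mark as failures. In contrast, for history-dependent controllers the universal DPP is decidable on the same class of models (Corollary \ref{cor:decide}).

\subsection{Literature Review}

Robust dynamic programming goes back to \cite{Iyengar,NEG} for SA-rectangular sets. Convex S-rectangular sets are treated in \cite{WKR}, and static and game formulations are compared in \cite{LS}. We use the framework of \cite{WSBZ}. Our proofs that (C1), (C2) and (C3) are sufficient are adaptations of its Theorems 1, 4 and 2, respectively.

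The closest necessary conditions appear in two papers. Grand-Cl\'ement, Si and Wang \cite{GSW} characterize, by a simultaneous solvability property, the sets for which stationary policies can be evaluated by dynamic programming. Condition (C1) is a form of that property, and we claim no real novelty for the six corresponding entries. Benyamine et al.\ \cite{BGPJD} show that a \emph{convex} set admits uniformly optimal stationary policies for all rewards and discount factors exactly when it is S-rectangular. Their proof takes $\gamma=0$ and uses rewards that depend on the next state. Neither result detects the failures caused by unequal information, since these already occur for S-rectangular sets. We fix $\gamma>0$, allow non-convex sets, and use only rewards $r(s,a)$.

For a time-homogeneous adversary, Li and Zhou \cite{LZ} express the robust value as the least Bayes value over all priors. Condition (C4) is in the spirit of this duality. Learning against such an adversary is used in \cite[Section 6]{WSBZ} and \cite{WS}, and explore-then-exploit arguments and linear changes of the reward both appear in \cite{BGPJD}.

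Suilen and P\'erez \cite{SP} prove that the threshold problem is undecidable for \emph{non-rectangular} polytopes and decidable for S-rectangular polytopes. Theorem \ref{thm:undec} concerns finite S-rectangular sets with one uncertain state, and its threshold is the Bellman value itself. Models with finitely many kernels are also known as multiple-environment MDPs, for which approximate threshold problems are decidable \cite{RS,CDRS}. Our reduction stores counters in exponents and detects errors by a convex penalty, an idea used for probabilistic automata in \cite{Daviaud}. Other borrowed tools are credited where they are used.

\subsection{Remark on Paper Organization}

Section \ref{sec:model} sets up the model, and Section \ref{sec:dpp} states the characterizations. Section \ref{sec:examples} gives two examples on the role of the assumptions. Section \ref{sec:undec} treats a single reward. The proofs are in the appendices.

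\section{Robust MDPs: Setting and Definitions}\label{sec:model}

The state space $S$ and action space $A$ are finite, with $|S|\ge2$. The discount factor $\gamma\in(0,1)$ is fixed. A reward is any function $r:S\times A\to\R$. Requiring $r\in[0,1]$, as in \cite{WSBZ}, gives the same results, because positive affine changes of $r$ do not affect the DPP.

\subsection{Controller's and Adversary's Policies}

Let $\cQ$ be a nonempty compact set of distributions on $A$. We assume that each action has positive probability under some $\phi\in\cQ$; other actions can be deleted. The \emph{randomized} controller has $\cQ=\QR$, the whole simplex. The \emph{deterministic} controller has $\cQ=\QD=\{\delta_a:a\in A\}$. A policy $\pi\in\PiH$ assigns $\pi_t(h)\in\cQ$ to each history $h=(s_0,a_0,\dots,s_t)$. A \emph{rule} is an element $\Delta=(\Delta_s)_{s\in S}$ of $\cQ^S$. The class $\PiM$ consists of sequences of rules, and $\PiS$ of constant sequences.

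Let $\cP$ be a nonempty compact set of kernels $p=(p_{s,a}(y))$, with projections $\cP_s$ and $\cP_{s,a}$. It is \emph{S-rectangular} if $\cP=\prod_s\cP_s$. An adversary $\kappa$ selects the kernel $\kappa_t\in\cP$ used at time $t$. In $\KH$ this kernel may depend on $(s_0,a_0,\dots,s_{t-1},a_{t-1})$. In $\KM$ it depends only on $t$, and in $\KS$ it is constant, so we identify $\KS$ with $\cP$. These are the general rectangular classes of \cite{WSBZ}. For S-rectangular $\cP$ they coincide with the S-rectangular classes there.

\subsection{The Max-Min Control Problem}

Write $X_t$, $A_t$ and $H_t$ for the state, action and history at time $t$. For an initial distribution $\mu$, let $v(\mu,\pi,\kappa)=E_\mu^{\pi,\kappa}\sum_t\gamma^tr(X_t,A_t)$. Equation \eqref{eq:bellman} is the fixed-point equation of a contraction, and we denote its solution by $u^*$.

\begin{definition}
A pair $(\Pi,\mathrm K)$ satisfies the \emph{DPP} for $r$ if $\sup_{\pi\in\Pi}\inf_{\kappa\in\mathrm K}v(\mu,\pi,\kappa)=\mu\cdot u^*$ for all $\mu$. It satisfies the \emph{universal DPP} if this holds for every $r$.
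\end{definition}

Define the \emph{advantage}
\[
g_s(a,p)=r(s,a)+\gamma\,p_{s,a}\cdot u^*-u^*(s),\qquad g_s(\phi,p)=\sum_a\phi(a)g_s(a,p).
\]
Thus $\max_{\phi\in\cQ}\min_{p\in\cP}g_s(\phi,p)=0$. We call the maximizers \emph{greedy} at $s$. Telescoping $\gamma^tu^*(X_t)$ gives a formula for the \emph{excess} over the Bellman value:
\begin{equation}\label{eq:excess}
\cE(\mu,\pi,\kappa):=v(\mu,\pi,\kappa)-\mu\cdot u^*=\sum_{t\ge0}\gamma^tE_\mu^{\pi,\kappa}\,g_{X_t}\big(\pi_t(H_t),\kappa_t\big).
\end{equation}
Greedy decisions contribute nonnegative terms. Hence the DPP holds if and only if $\inf_{\kappa\in\mathrm K}\cE(\mu,\pi,\kappa)\le0$ for all $\mu$ and all $\pi\in\Pi$.

\begin{definition}
A reward is \emph{exploratory} if, for every $(s,a)$, some distribution that is greedy at $s$ gives positive probability to $a$.
\end{definition}
If $\cQ$ is convex, so is each greedy set. A reward is then exploratory exactly when some greedy rule has full support at every state.

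\subsection{Regularity of the Kernels}

The graph of a kernel $p$ has an edge $x\to y$ when $p_{x,a}(y)>0$ for some $a$. Its strongly connected components are the \emph{classes} of $p$.

\begin{definition}
A kernel $p$ is \emph{communicating} if it has one class, and \emph{positive} if all its entries are positive. It is \emph{responsive} if
\begin{enumerate}
\item[(i)] the graph with an edge $x\to y$ whenever $p_{x,a}(y)$ depends on $a$ is strongly connected, and
\item[(ii)] the only $w\in\R^S$ for which $p_{x,a}\cdot w$ is independent of $a$ at every $x$ are the constant vectors.
\end{enumerate}
The set $\cP$ has one of these properties if all its elements do.
\end{definition}

Positive kernels and responsive kernels are communicating. For $|A|\ge2$, the kernels that are both positive and responsive form an open set of full measure. Indeed, responsiveness holds if all entries and one $(|S|-1)$-minor of the matrix $(p_{x,a_1}(y)-p_{x,a_2}(y))_{x,y}$ are nonzero. This polynomial condition is met when $p_{x,a_1}=\delta_x$ and $p_{x,a_2}$ is uniform.

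\section{Dynamic Programming Principles: Exact Conditions}\label{sec:dpp}

\subsection{The Nine Cases}

For a given reward, consider three conditions of increasing strength.
\begin{itemize}
\item[(C1)] For every $\Delta\in\cQ^S$ there is $p\in\cP$ with $g_s(\Delta_s,p)\le0$ for all $s$.
\item[(C2)] For every $\Delta\in(\conv\cQ)^S$ there is $p\in\cP$ with $g_s(\Delta_s,p)\le0$ for all $s$.
\item[(C3)] There is $p\in\cP$ with $g_s(\phi,p)\le0$ for all $s$ and all $\phi\in\cQ$.
\end{itemize}
If $\cP$ is S-rectangular, then (C1) always holds, (C2) holds for convex $\cQ$, and (C3) says that the maximum and minimum in \eqref{eq:bellman} commute at $u^*$.

\begin{theorem}\label{thm:main}
In each case below, the stated condition implies the DPP for the same reward. Conversely, the universal DPP implies that the condition holds for every reward.
\begin{enumerate}
\item[(a)] Any one of the six pairs on or below the diagonal of Table \ref{tab:main}, with condition {\rm(C1)}.
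\item[(b)] The pair $(\PiH,\KM)$ with $\cP$ positive, and condition {\rm(C2)}.
\item[(c)] The pair $(\PiH,\KS)$ with $\cP$ communicating, and condition {\rm(C3)}.
\item[(d)] The pair $(\PiM,\KS)$ with $\cQ=\QD$ and $\cP$ communicating, or with $\cQ=\QR$ and $\cP$ responsive, and condition {\rm(C3)}.
\end{enumerate}
In {\rm(c)} and {\rm(d)}, the DPP and {\rm(C3)} are also equivalent for each exploratory reward separately. In {\rm(b)}, if $\cP$ is S-rectangular, the DPP and {\rm(C2)} are equivalent for each reward separately.
\end{theorem}

The proof is in Appendix \ref{app:main}. The regularity assumptions are used only for necessity. For the two standard controllers, the reward and the discount factor can be eliminated from the criterion.

\begin{corollary}\label{cor:geom}
Let $\overline\cP=\prod_s\conv\cP_s$ if $\cQ=\QR$, and $\overline\cP=\prod_{s,a}\cP_{s,a}$ if $\cQ=\QD$. Then {\rm(C3)} holds for every reward if and only if
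\begin{equation}\label{eq:geom}
\forall\,\bar p\in\overline\cP\ \ \forall\,w\in\R^S\ \ \exists\,p\in\cP:\qquad p_{s,a}\cdot w\le\bar p_{s,a}\cdot w\quad\text{for all }(s,a).
\end{equation}
For $\cQ=\QD$, this is also equivalent to {\rm(C2)} holding for every reward.
\end{corollary}

Convex S-rectangular sets in the first case, and SA-rectangular sets in the second, satisfy \eqref{eq:geom} with $p=\bar p$. Thus \eqref{eq:geom} is exactly the part of those assumptions that the DPP requires.

\subsection{Models That Are Not Communicating}

When states are transient, the controller may leave a state before it learns how that state behaves. For a history $h=(s_0,a_0,\dots,s_t)$, write $s(h)=s_t$ and $p[h]=\prod_{j<t}p_{s_j,a_j}(s_{j+1})$. The empty product is $1$.
\begin{itemize}
\item[(C4)] There is a probability measure $\beta$ on $\cP$ such that $\int p[h]\,g_{s(h)}(\phi,p)\,\beta(dp)\le0$ for all histories $h$ and all $\phi\in\cQ$.
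\end{itemize}
This involves infinitely many histories. It has a finite form if $\cP$ is S-rectangular and all its kernels have the same classes. The classes are the same, for example, when the kernels share a zero pattern.
\begin{itemize}
\item[(C5)] For each class $C$, with $k=|C|^2|A|+1$, there are $p^1,\dots,p^k\in\cP$, a probability vector $\lambda$, and positive vectors $w^1=\one,w^2,\dots,w^k\in\R^C$ such that for all $x,y\in C$, $a\in A$ and $i\le k$,
\[
p^i_{x,a}(y)=p^1_{x,a}(y)\frac{w^i(y)}{w^i(x)},\qquad\sum_{j=1}^k\lambda_j\frac{w^j(y)}{w^j(x)}\,g_y(a,p^j)\le0 .
\]
\end{itemize}

\begin{theorem}\label{thm:prior}
Consider the pair $(\PiH,\KS)$.
\begin{enumerate}
\item[(a)] Let $\cQ$ be convex. The universal DPP holds if and only if {\rm(C4)} holds for every reward.
\item[(b)] Let $\cQ=\QR$, let $\cP$ be S-rectangular, and let all kernels in $\cP$ have the same classes. The universal DPP holds if and only if {\rm(C5)} holds for every reward.
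\end{enumerate}
In both parts, the condition is sufficient for each reward separately, and necessary for each exploratory reward.
\end{theorem}

The kernels in (C5) agree on the probability of every cycle in $C$, so completing a cycle teaches the controller nothing. If $C$ cannot be left, each $w^i$ is harmonic and hence constant, and (C5) reduces to (C3) on $C$. If $C$ is one state that cannot be revisited, (C5) holds on $C$ by the minimax theorem. Section \ref{sec:ex2} gives a case between these extremes.

\begin{corollary}\label{cor:decide}
For rational $\gamma$ and a finite set $\cP$ of rational kernels, the universal DPP for $(\PiH,\KS)$ is decidable if $\cQ=\QR$. It is also decidable if $\cQ=\QD$ and $\cP$ is communicating.
\end{corollary}

Both results are proved in Appendix \ref{app:prior}.

\section{Role of the Assumptions: Counterexamples}\label{sec:examples}

In both examples, $A=\{+,-\}$, $\cQ=\QR$, and $\cP$ is S-rectangular.

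\subsection{A Markov Controller Without Responsiveness}

Let $S=\{\sI,\sG,\sB\}$. From $\sG$ and $\sB$, the next state always has law $(\frac12,\frac14,\frac14)$. At $\sI$, one action has law $(\frac12,\frac38,\frac18)$ and the other has law $(\frac12,\frac18,\frac38)$. The adversary chooses which action has which law.

For any reward, the advantages at $\sG$ and $\sB$ are nonpositive, and $P(X_t=\sI)$ depends on neither player. By \eqref{eq:excess}, the excess of a Markov policy is at most a positive multiple of $g_\sI(\bar\phi,p)$. Here $\bar\phi$ is a weighted average of its decisions at $\sI$, with weights independent of $p$. So $(\PiM,\KS)$ satisfies the universal DPP.

For the state rewards $(0,1,-1)$, however, $u^*=(0,1,-1)$ and the game at $\sI$ is matching pennies. Hence (C3) fails. Positivity therefore cannot replace responsiveness in Theorem \ref{thm:main}(d).

\subsection{A History-Dependent Controller Without Communication}\label{sec:ex2}

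Let $S=\{x,y,\sG,\sB\}$, with state rewards $(0,0,1,-1)$ and with $\sG,\sB$ absorbing. Put
\[
\theta=(\tfrac18,\tfrac14,\tfrac12),\qquad\eta=(\tfrac12,\tfrac14,\tfrac18),\qquad\xi=(\tfrac18,-\tfrac38,\tfrac28).
\]
Under the $i$th element of $\cP_x$, action $\pm$ leads to $y$ with probability $\theta_i$. Otherwise it leads to $\sG$ or $\sB$, with $P(\sG)-P(\sB)=\pm\xi_i$. Under the $j$th element of $\cP_y$, both actions lead to $x$ with probability $\eta_j$, and otherwise to $\sG$ or $\sB$ with equal probabilities.

Here $u^*(x)=u^*(y)=0$. The advantage at $x$ is $\pm\gamma\xi_i/(1-\gamma)$, and it is zero elsewhere. The reward is exploratory, and (C3) fails. Let $p^i$ use the $i$th element at both states, and take $w^i(x)=1$, $w^i(y)=2^{i-1}$ and equal weights. Since $\sum_i\xi_i=\sum_i2^{1-i}\xi_i=0$, condition (C5) holds. Hence so does the DPP for $(\PiH,\KS)$.

Now reduce $\cP_y$ to one element. Neither $u^*$ nor the advantages change. But distinct kernels now differ on the cycle $x\to y\to x$, so (C5) fails, and the DPP fails with it. Without communication, the one-step games do not determine whether the DPP holds.

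\section{Undecidability for a Single Reward}\label{sec:undec}

For a reward that is not exploratory, information has a price, and the DPP depends on whether that price is worth paying. This comparison can encode an arbitrary computation.

\begin{theorem}\label{thm:undec}
Let $\cQ\in\{\QR,\QD\}$ and $\Pi\in\{\PiH,\PiM\}$. No algorithm decides, from rational data, whether $(\Pi,\KS)$ satisfies the DPP for a given reward. This remains true when $|S|=3$, $\gamma=3/4$, and $\cP$ is S-rectangular, communicating, and has at most ten elements.
\end{theorem}

The action set is part of the input. The proof, in Appendix \ref{app:undec}, stores the configuration of a counter machine in the likelihood ratios of the ten kernels. A halting computation earns a small positive excess on average over the kernels. A preliminary phase then spreads this gain over all ten.

For S-rectangular sets, a greedy rule is optimal within $\PiS$ and has worst-case value $\mu\cdot u^*$. The DPP is therefore equivalent to the existence of a stationary policy that is optimal for every $\mu$. Benyamine et al.\ \cite{BGPJD} raise the question of characterizing the instances that admit such a policy. Once non-convex sets are allowed, no such characterization can be decidable.

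\section{Conclusion and Future Works}

We have replaced the sufficient conditions of \cite{WSBZ} by exact ones and removed the rectangularity assumption. Two questions remain open here.
\begin{itemize}
\item What are the exact conditions for $(\PiH,\KM)$ and $(\PiM,\KS)$ without the assumptions of Theorem \ref{thm:main}? What is the condition for $(\PiH,\KS)$ when $\cQ$ is non-convex and $\cP$ is not communicating?
\item Is the DPP for a single reward decidable for $(\PiH,\KM)$ with $\cQ=\QD$? Theorem \ref{thm:main}(b) gives a positive answer only for finite sets that are positive and S-rectangular.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AFS} S.~Akiyama, C.~Frougny and J.~Sakarovitch. Powers of rationals modulo 1 and rational base number systems. \emph{Israel J. Math.}, 168, 2008.
\bibitem{BGPJD} A.~Benyamine, J.~Grand-Cl\'ement, M.~Petrik, M.~I.~Jordan and A.~Durmus. On the existence of uniformly optimal policies for MDPs under epistemic uncertainty. arXiv:2612.31397, 2026.
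\bibitem{CDRS} K.~Chatterjee, L.~Doyen, J.-F.~Raskin and O.~Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.
\bibitem{Daviaud} L.~Daviaud, M.~Jurdzi\'nski, R.~Lazi\'c, F.~Mazowiecki, G.~A.~P\'erez and J.~Worrell. When is containment decidable for probabilistic automata? arXiv:1804.09077, 2018.
\bibitem{ES} G.~M.~Engel and H.~Schneider. Cyclic and diagonal products on a matrix. \emph{Linear Algebra Appl.}, 7, 1973.
\bibitem{GSW} J.~Grand-Cl\'ement, N.~Si and S.~Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.
\bibitem{Iyengar} G.~N.~Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 30(2), 2005.
\bibitem{KZ} J.~Kamp and D.~Zuckerman. Deterministic extractors for bit-fixing sources and exposure-resilient cryptography. \emph{SIAM J. Comput.}, 36(5), 2007.
\bibitem{LZ} P.~Li and Z.~Zhou. Robust Markov decision processes under static model uncertainty. arXiv:2612.16353, 2026.
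\bibitem{LS} Y.~Li and A.~Shapiro. Rectangularity and duality of distributionally robust Markov decision processes. Preprint, 2023.
\bibitem{Minsky} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{NEG} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.}, 53(5), 2005.
\bibitem{RS} J.-F.~Raskin and O.~Sankur. Multiple-environment Markov decision processes. arXiv:1405.4733, 2014.
\bibitem{SP} M.~Suilen and G.~A.~P\'erez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{WS} S.~Wang and N.~Si. Non-rectangular average-reward robust MDPs: optimal policies and their transient values. arXiv:2603.00945, 2026.
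\bibitem{WSBZ} S.~Wang, N.~Si, J.~Blanchet and Z.~Zhou. On the foundation of distributionally robust reinforcement learning. arXiv preprint, 2023; version of August 2025.
\bibitem{WKR} W.~Wiesemann, D.~Kuhn and B.~Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 38(1), 2013.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

\subsection{Changing the Reward}

For $d=(d_s)_{s\in S}$ with $d_s\in\R^A$, set
\[
m_s(d_s)=\max_{\phi\in\cQ}\min_{p\in\cP}\big[g_s(\phi,p)+\phi\cdot d_s\big],\qquad r^d(s,a)=r(s,a)+d_s(a)-m_s(d_s).
\]
The same $u^*$ solves \eqref{eq:bellman} for $r^d$. The advantage of $r^d$ is therefore
\begin{equation}\label{eq:tilt}
g^d_s(\phi,p)=g_s(\phi,p)+\phi\cdot d_s-m_s(d_s).
\end{equation}

\begin{lemma}\label{lem:lift}
For every reward and every $\epsilon>0$, there is $d$ such that $r^d$ is exploratory and $g^d\ge g-\epsilon$ everywhere.
\end{lemma}
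\begin{proof}
Fix $s$ and drop it from the notation. Let $M$ bound $|g|$, and let $q=|A|^{-1}\min_a\max_{\phi\in\cQ}\phi(a)>0$. Then $m(0)=0$, and $m(d)\ge q\|d\|_1-M$ for $d\ge0$. For $0<\eta\le q/2$, the continuous function $m(d)-\eta\|d\|_1$ therefore attains its minimum over $d\ge0$. The minimum is at most $0$, so a minimizer satisfies $\|d\|_1\le2M/q$ and $m(d)\le2M\eta/q$. For small $\eta$, \eqref{eq:tilt} gives $g^d\ge g-\epsilon$.

Fix $a$. For $t>0$, let $\phi_t$ attain the maximum defining $m(d+t\delta_a)$. By minimality of $d$,
\[
\eta t\le m(d+t\delta_a)-m(d)\le t\phi_t(a).
\]
Any limit point $\phi$ of $\phi_t$ as $t\downarrow0$ is greedy for $r^d$ and has $\phi(a)\ge\eta$.
\end{proof}

\subsection{Arrays with the Same Cycle Products}

Let $M=(M_{x,a}(y))$ be a real array indexed by $x,y\in C\subset S$ and $a\in A$. Its graph has an edge $x\to y$ when some $M_{x,a}(y)$ is nonzero. For a history $h$ in $C$, define $M[h]$ in the same way as $p[h]$. A \emph{loop at $s$} is a history that starts and ends at $s$, possibly with no transitions. The following fact is classical for matrices; see \cite{ES}.

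\begin{lemma}\label{lem:gauge}
Suppose that the graph of $M$ is strongly connected, and that $M[h]=M'[h]$ for all loops at some $s\in C$. Then $M'_{x,a}(y)=M_{x,a}(y)w(y)/w(x)$ for some nowhere-zero $w\in\R^C$. If both arrays are nonnegative, $w$ can be taken positive.
\end{lemma}
\begin{proof}
Choose histories $\sigma_x$ from $s$ to $x$ and $\tau_x$ from $x$ to $s$ with nonzero $M$-products. Then $M'[\sigma_x]M'[\tau_x]=M[\sigma_x]M[\tau_x]\ne0$. Put $w(x)=M'[\sigma_x]/M[\sigma_x]=M[\tau_x]/M'[\tau_x]$. Now apply the hypothesis to the loop formed by $\sigma_x$, the transition $(x,a,y)$, and $\tau_y$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Sufficiency}

In each case we make every term of \eqref{eq:excess} nonpositive. Under (C1), the adversary responds at time $t$ to the rule $s\mapsto\pi_t(s_0,a_0,\dots,a_{t-1},s)$. This response is Markov or time-homogeneous whenever $\pi$ is.

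Under (C2), suppose that $\kappa_0,\dots,\kappa_{t-1}$ have been chosen. They determine the law of $H_t$. Choose $\kappa_t$ as the response to $\Delta_s=E[\pi_t(H_t)\mid X_t=s]\in\conv\cQ$, with $\Delta_s$ arbitrary at states of probability zero. Under (C3), use the given kernel at all times.

\subsection{Necessity in Parts (a) and (b)}

Fix a reward and $\Delta\in(\conv\cQ)^S$. Let $p^s$ minimize $g_s(\Delta_s,\cdot)$ over $\cP$, and put $d_s(a)=-g_s(a,p^s)$. Taking $p=p^s$ shows that $m_s(d_s)\le0$. Hence
\begin{equation}\label{eq:simul}
g^d_s(\Delta_s,p)\ \ge\ g_s(\Delta_s,p)-\min_{p'\in\cP}g_s(\Delta_s,p')\ \ge\ 0\qquad(p\in\cP).
\end{equation}

For (a), let $\Delta\in\cQ^S$. Apply the DPP for $r^d$ to the stationary policy $\Delta$ and uniform $\mu$. All terms of \eqref{eq:excess} are nonnegative, so the time-zero term has infimum zero. By compactness, some $p$ has $g^d_s(\Delta_s,p)=0$ for all $s$. Then \eqref{eq:simul} gives $g_s(\Delta_s,p)=\min_{p'}g_s(\Delta_s,p')\le0$, which is (C1).

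For (b), the controller uses its history as a source of randomness, as in the example of \cite[Section 5.3]{WSBZ}. Counting modulo $m$ is a standard way to extract it; see \cite{KZ}.

\begin{lemma}\label{lem:extract}
Let $\cP$ be positive, and let $(\PiH,\KM)$ satisfy the DPP for $r$. Suppose that $\Delta\in(\conv\cQ)^S$ has $g_s(\Delta_s,p)\ge0$ for all $s$ and $p\in\cP$. Then some $p\in\cP$ has $g_s(\Delta_s,p)=0$ for all $s$.
\end{lemma}
\begin{proof}
Otherwise $\delta=\min_p\max_sg_s(\Delta_s,p)>0$. Let $\alpha>0$ be the smallest entry of any kernel in $\cP$. Given $\epsilon>0$, choose $m\ge2$ and, for each $s$, elements $\phi_s^0,\dots,\phi_s^{m-1}\in\cQ$ whose average is within $\epsilon$ of $\Delta_s$ in $\ell_1$. Fix a state $\bar s$. Use one greedy rule at all times except $2k$. At time $2k$, use $\phi_{X_{2k}}^{N\bmod m}$, where $N$ counts the odd times $t<2k$ with $X_t=\bar s$.

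Against any $\kappa\in\KM$, the states up to time $2k$ form a Markov chain with transition probabilities at least $\alpha$. Given the states at even times, the $k$ indicators in $N$ are independent, with means $q\in[\alpha^2,1-\alpha^2]$. There is $c<1$, depending only on $\alpha$ and $m$, with $|1-q+q\zeta|\le c$ for all such $q$ and all $m$th roots of unity $\zeta\ne1$. Fourier inversion gives
\[
\big|P(N\equiv j\bmod m\mid X_{2k})-1/m\big|\le c^k .
\]
For large $k$, the mean decision given $X_{2k}=s$ is thus within $2\epsilon$ of $\Delta_s$, uniformly in $\kappa$. Each state has probability at least $\alpha$ at that time. Hence $\cE\ge\gamma^{2k}(\alpha\delta-2\epsilon\|g\|_\infty)$ for all $\kappa\in\KM$. For small $\epsilon$ this contradicts the DPP.
\end{proof}

Apply the lemma with $\Delta_s$ maximizing $\min_pg_s(\cdot,p)$ over $\conv\cQ$. It shows that the DPP for $r$ implies
\begin{equation}\label{eq:convzero}
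\min_{p\in\cP}g_s(\phi,p)\le0\qquad\text{for all }s\text{ and all }\phi\in\conv\cQ.
\end{equation}
For S-rectangular $\cP$, this is (C2). For general $\cP$ and any $\Delta\in(\conv\cQ)^S$, the universal DPP lets us apply the lemma to the reward $r^d$ in \eqref{eq:simul}. We obtain one $p$ that minimizes $g_s(\Delta_s,\cdot)$ for all $s$. Together with \eqref{eq:convzero}, this gives (C2).

\subsection{Necessity in Part (c)}

In (c) and (d), it suffices to treat exploratory rewards. Indeed, suppose that (C3) holds for all of them. For any reward and any $\epsilon>0$, Lemma \ref{lem:lift} then gives $p\in\cP$ with $g_s(\phi,p)\le\epsilon$ for all $s$ and $\phi\in\cQ$. Compactness gives (C3).

So let $r$ be exploratory, and suppose that (C3) fails. Let $V_p(s)$ be the optimal excess from $s$ in the ordinary MDP with kernel $p\in\cP$ and decisions in $\cQ$. Then $V_p\ge0$ and
\[
V_p(s)=\max_{\phi\in\cQ}\Big[g_s(\phi,p)+\gamma\sum_a\phi(a)\,p_{s,a}\cdot V_p\Big].
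\]
If $V_p(s)=0$, inserting the greedy distributions shows that $V_p$ vanishes at every successor of $s$. Communication then gives $V_p\equiv0$, so $p$ satisfies (C3), a contradiction. By continuity and compactness, $V_p(s)\ge\delta>0$ for all $s$ and $p\in\cP$.

For each $(s,a)$, fix a greedy distribution that gives positive probability to $a$. Explore by cycling through these distributions on successive visits to $s$. By the conditional Borel--Cantelli lemma, almost surely every action is used infinitely often at each state that is visited infinitely often. The successors of such a state are then also visited infinitely often. So, under each $p$, every pair $(s,a)$ occurs infinitely often.

Let $f_{n,k}(p)$ be the probability that some pair has occurred fewer than $k$ times before time $n$. It is continuous in $p$ and decreases to zero in $n$. By Dini's theorem, the convergence is uniform on $\cP$. At time $n$, let $\hat p$ be the empirical kernel of the first $k$ transitions from each pair, or an arbitrary kernel if some are missing. Generating the transitions of each pair from an i.i.d.\ sequence shows that
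\[
E\|\hat p-p\|\le c\,\big(k^{-1/2}+f_{n,k}(p)\big),
\]
where $c$ depends only on $|S|$, $|A|$ and the chosen norm.

From time $n$ on, use a rule that is optimal for $\hat p$. Values of rules are Lipschitz in the kernel, with a constant $M$ independent of the rule. The exploration terms in \eqref{eq:excess} are nonnegative, so
\[
\cE(\mu,\pi,p)\ge\gamma^n\big(\delta-2M\,E\|\hat p-p\|\big).
\]
Choose $k$ large and then $n$ large. The right side is at least $\gamma^n\delta/2$ for all $p$, so the DPP fails.

\subsection{Necessity in Part (d): Deterministic Controllers}

For $\cQ=\QD$, an exploratory reward has $g_s(a,p)\ge0$ for all $s,a$ and $p\in\cP$. Fix $\mu$. Under a given Markov policy, the support of $X_t$ depends only on the zero pattern of $p$.

List the finitely many triples consisting of a zero pattern occurring in $\cP$, a state $s$, and an action $a$. Build a policy in stages, one for each triple. At the start of a stage, choose a state that has positive probability under that pattern. Append rules that follow a path from it to $s$ in that pattern and then play $a$. After the last stage, continue arbitrarily.

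Under every $p\in\cP$, this policy uses every pair $(s,a)$ with positive probability. If (C3) fails, its excess is positive for every $p$. The excess is continuous in $p$, so its minimum is positive and the DPP fails.

\subsection{Necessity in Part (d): Randomized Controllers}

Let $r$ be exploratory, let $\Delta^*$ be a greedy rule with full support, and suppose that (C3) fails. Take $\mu$ uniform, and put
\[
G(p)=\sum_s\mu(s)g_s(\Delta_s^*,p)\ge0,\qquad\cP^0=\{p\in\cP:G(p)=0\}.
\]
If $\cP^0$ is empty, $\Delta^*$ itself violates the DPP. Assume that it is nonempty.

For a rule $\Delta$, let $P_p^\Delta$ be its transition matrix and $g(\Delta,p)$ the column vector $(g_s(\Delta_s,p))_s$. Write $P_p=P_p^{\Delta^*}$. This matrix is irreducible. It is also aperiodic, since otherwise the indicator of a cyclic class would violate part (ii) of responsiveness. Its stationary distribution $\nu_p$ is positive and continuous in $p$. By Dini's theorem,
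\[
\rho_m:=\max_{p\in\cP}\max_x\|P_p^m(x,\cdot)-\nu_p\|_1\longrightarrow0.
\]

A \emph{block} is a finite, possibly empty, sequence of rules $B=(\Delta^1,\dots,\Delta^n)$. Its \emph{yield} is
\[
Y_B(p)=\sum_{i=1}^n\gamma^{i-1-n}\,\nu_pP_p^{\Delta^1}\cdots P_p^{\Delta^{i-1}}g(\Delta^i,p).
\]
The yield is continuous in $p$ and affine in each rule. Replacing $\nu_p$ by a distribution at $\ell_1$-distance at most $\rho$ changes it by at most $c_B\rho$, for a constant $c_B$. On $\cP^0$, placing $\Delta^*$ before a block leaves its yield unchanged. Placing $\Delta^*$ after the block multiplies the yield by $1/\gamma$.

Let $\cY$ be the closure of the set of yields in $C(\cP^0)$, and let
\[
\cL=\{f\in C(\cP^0):tf\in\cY\text{ for all }t\in\R\}.
\]

\emph{Step 1: $\cL+\cY\subset\cY$.} Let $f\in\cL$, let $B$ have length $n$, and let $\epsilon>0$. First choose $m$ with $c_B\rho_m\le\epsilon$. Then choose a block $B'$ with $\|Y_{B'}-\gamma^{m+n}f\|_\infty\le\gamma^{m+n}\epsilon$ on $\cP^0$. Concatenate $B'$, then $m$ copies of $\Delta^*$, then $B$. Whatever $B'$ is, the state distribution at the start of $B$ is within $\rho_m$ of $\nu_p$. The resulting yield is therefore within $\epsilon$ of $\gamma^{-m-n}Y_{B'}+Y_B$, and within $2\epsilon$ of $f+Y_B$. This proves the inclusion. It follows that $\cL$ is a closed linear subspace.

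\emph{Step 2: every yield belongs to $\cL$.} We use induction on the length, the empty block being trivial. Let $B=(\Delta,B')$ with $Y_{B'}\in\cL$. Since $\Delta^*$ has full support, $\Delta^*+\theta(\Delta-\Delta^*)$ is a rule for all small $\theta$ of either sign. Follow it by $B'$ and $m$ copies of $\Delta^*$. On $\cP^0$, the yield is
\[
\gamma^{-m}Y_{B'}+\gamma^{-m}\theta\,(Y_B-Y_{B'}).
\]
By Step 1 we may subtract the first term and remain in $\cY$. Every real number has the form $\gamma^{-m}\theta$ with $\theta$ small. Hence $Y_B-Y_{B'}\in\cL$, and so $Y_B\in\cL$.

\emph{Step 3: products along histories.} Put $D^p_{x,a}(y)=p_{x,a}(y)-P_p(x,y)$. Take a history $h=(x_1,a_1,\dots,x_k)$ and an action $a_k$. Let $\Delta^i$ agree with $\Delta^*$ except at $x_i$, where it equals $(1-\theta_i)\Delta^*_{x_i}+\theta_i\delta_{a_i}$. Then $P_p^{\Delta^i}$ is $P_p$ with $\theta_iD^p_{x_i,a_i}$ added to row $x_i$. The yield of $(\Delta^1,\dots,\Delta^k)$ is affine in each $\theta_i$. On $\cP^0$, its coefficient of $\theta_1\cdots\theta_k$ is
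\[
\gamma^{-1}\nu_p(x_1)\,D^p[h]\,g_{x_k}(a_k,p).
\]
This coefficient is an alternating sum of the yields at $\theta\in\{0,1\}^k$, so it lies in $\cL$. Let $\cA_s\subset C(\cP^0)$ be the closed linear span of the functions $p\mapsto D^p[h]$, over loops $h$ at $s$. Loops can be concatenated, so $\cA_s$ is an algebra containing the constants. We have shown that
\begin{equation}\label{eq:module}
p\mapsto\nu_p(s)\,f(p)\,g_s(a,p)\quad\text{belongs to }\cL\text{ for all }f\in\cA_s.
\end{equation}

\emph{Step 4: $g_s(a,\cdot)\in\cA_s$.} Suppose that $\cA_s$ does not separate $p,p'\in\cP^0$. The graph of $D^p$ is strongly connected by part (i) of responsiveness. Lemma \ref{lem:gauge} gives $D^{p'}_{x,a}(y)=D^p_{x,a}(y)w(y)/w(x)$. The rows of $D^{p'}$ sum to zero, so $D^p_{x,a}\cdot w=0$ for all $x,a$. By part (ii), $w$ is constant, and hence $D^p=D^{p'}$. On $\cP^0$,
\[
g_s(a,p)=g_s(a,p)-g_s(\Delta_s^*,p)=r(s,a)-\Delta_s^*\cdot r(s,\cdot)+\gamma D^p_{s,a}\cdot u^*.
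\]
Thus $g_s(a,p)=g_s(a,p')$. By the Stone--Weierstrass theorem, $\cA_s$ contains every continuous function that agrees on all pairs it does not separate. In particular it contains $g_s(a,\cdot)$.

\emph{Step 5: a profitable policy.} By \eqref{eq:module} and Step 4, the function $\sum_{s,a}\nu_p(s)g_s(a,p)^2$ lies in $\cL$. It is strictly positive on $\cP^0$ because (C3) fails. So there are a block $B$, of length $n$, and $\delta>0$ with $Y_B>\delta$ on $\cP^0$.

Let $\pi$ use $\Delta^*$ for $m\ge1$ steps, then $B$, then $\Delta^*$ forever. In \eqref{eq:excess}, keep only the time-zero term and the terms of the block. This gives
\[
\cE(\mu,\pi,p)\ge G(p)+\gamma^{m+n}\big(Y_B(p)-c_B\rho_m\big)\qquad\text{for all }p\in\cP.
\]
On the compact set $\{Y_B\le\delta\}$, the function $G$ is bounded away from zero and dominates for large $m$. Elsewhere the right side is at least $\gamma^{m+n}\delta/2$ for large $m$. So the DPP fails. This completes the proof of Theorem \ref{thm:main}.\qed

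\subsection{Proof of Corollary \ref{cor:geom}}

For every reward, some $\bar p\in\overline\cP$ has $g_s(a,\bar p)\le0$ for all $s,a$. For $\QR$ this is the minimax theorem at each state. For $\QD$, minimize each row separately. Then \eqref{eq:geom} with $w=u^*$ gives (C3).

Conversely, fix $\bar p\in\overline\cP$ and $w$. Put
\[
b_s=\max_{\phi\in\cQ}\min_{p\in\cP}\gamma\sum_a\phi(a)(p_{s,a}-\bar p_{s,a})\cdot w.
\]
The definition of $\overline\cP$ gives $b_s\le0$. The reward $r(s,a)=w(s)-\gamma\bar p_{s,a}\cdot w-b_s$ has $u^*=w$. For this reward, (C3) gives $p$ with $\gamma(p_{s,a}-\bar p_{s,a})\cdot w\le b_s\le0$.

Finally, let $\cQ=\QD$. An exploratory reward has $g\ge0$, so (C2) with each $\Delta_s$ uniform implies (C3). Lemma \ref{lem:lift} and compactness extend (C3) to all rewards.\qed

\section{Proof of Theorem \ref{thm:prior}}\label{app:prior}

\subsection{Part (a)}

Let $|h|$ be the number of transitions in $h$. Against a fixed kernel $p$, the history $h$ has probability $\omega^\pi(h)p[h]$. Here $\omega^\pi(h)$ is the product of $\mu(s_0)$ and the action probabilities, and it does not depend on $p$. Put $F_{h,\phi}(p)=p[h]g_{s(h)}(\phi,p)$. Then \eqref{eq:excess} reads
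\begin{equation}\label{eq:hist}
\cE(\mu,\pi,p)=\sum_h\gamma^{|h|}\omega^\pi(h)F_{h,\pi(h)}(p).
\end{equation}
Under (C4), the $\beta$-integral of \eqref{eq:hist} is nonpositive, so the DPP holds.

Now let $r$ be exploratory, with a greedy rule $\Delta^*$ of full support, and suppose that (C4) fails. The convex hull of the functions $F_{h,\phi}$ must meet the open cone of strictly positive functions in $C(\cP)$. Otherwise the Hahn--Banach and Riesz theorems would give a measure satisfying (C4). So some finite convex combination $F=\sum_i\lambda_iF_{h_i,\phi_i}$ is strictly positive. Since $\cQ$ is convex, we may merge terms and assume that the $h_i$ are distinct.

Take $\mu$ uniform, and put $c_i=\lambda_i/(\gamma^{|h_i|}\omega^{\Delta^*}(h_i))$. For small $\theta>0$, let $\pi^\theta$ use $(1-\theta c_i)\Delta^*_{s(h_i)}+\theta c_i\phi_i$ at $h_i$, and $\Delta^*$ at all other histories. Dropping the nonnegative greedy contributions from \eqref{eq:hist} gives
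\[
\cE(\mu,\pi^\theta,p)\ge\theta\sum_i\lambda_i\frac{\omega^{\pi^\theta}(h_i)}{\omega^{\Delta^*}(h_i)}F_{h_i,\phi_i}(p)=\theta F(p)+O(\theta^2),
\]
uniformly in $p$. So the DPP fails.

The universal DPP therefore gives (C4) for all exploratory rewards. For an arbitrary reward, Lemma \ref{lem:lift} gives measures $\beta_\epsilon$ with $\int F_{h,\phi}\,d\beta_\epsilon\le\epsilon$ for all $h,\phi$. Any weak limit point as $\epsilon\downarrow0$ satisfies (C4).

\subsection{Part (b)}

\emph{(C5) implies (C4).} Independently for each class $C$, draw $i$ from its weights $\lambda$ and use the rows of $p^i$ at the states of $C$. By S-rectangularity, this defines a measure $\beta$ on $\cP$. Let $h$ end at $y\in C$. If $h$ leaves $C$ and returns, then $p[h]=0$ on $\cP$. Otherwise $p[h]$ has two factors. The first involves only rows outside $C$ and is independent of $i$. The second comes from a history inside $C$, starting at some $x$, and is a nonnegative constant times $w^i(y)/w^i(x)$. The inequality in (C5) now gives (C4).

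\emph{(C4) implies (C5) for exploratory rewards.} The integrals in (C4) for $\phi=\delta_a$ are nonpositive. Their average under a greedy distribution of full support is nonnegative. Hence
\begin{equation}\label{eq:moments}
\int p[h]\,g_{s(h)}(a,p)\,\beta(dp)=0\qquad\text{for all }h\text{ and }a.
\end{equation}

Fix a class $C$. Call $p$ and $p'$ equivalent if $p'_{x,a}(y)=p_{x,a}(y)w(y)/w(x)$ for all $x,y\in C$ and $a$, with some positive $w$. For $y\in C$, consider the algebra spanned by the functions $p[h]$, over loops at $y$ inside $C$. By Lemma \ref{lem:gauge}, it fails to separate two kernels exactly when they are equivalent. By the Stone--Weierstrass theorem, its closure consists of all continuous functions that agree on equivalent kernels. In particular, the closure does not depend on $y$.

Let $T(p)$ be the sequence of products $p[h]$ over all loops inside $C$. The fibers of $T$ are the equivalence classes. Appending loops to $h$ in \eqref{eq:moments} and taking limits gives
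\[
\int f(T(p))\,p[h]\,g_{s(h)}(a,p)\,\beta(dp)=0
\]
for every continuous $f$ and every $h$ ending in $C$. There are countably many pairs $(h,a)$. So, for almost every value of $T$, the conditional law of $p$ given $T$ is carried by one compact fiber and satisfies \eqref{eq:moments} for all these pairs. Fix one such law.

For $x,y\in C$, choose a history $h_{xy}$ from $x$ to $y$ inside $C$ with positive probability on this fiber. The vector $\big(p[h_{xy}]g_y(a,p)\big)_{x,y,a}$ has mean zero. By Carath\'eodory's theorem, zero is a convex combination of its values at $|C|^2|A|+1$ kernels $p^i$ in the fiber. Since $p^i[h_{xy}]=p^1[h_{xy}]w^i(y)/w^i(x)$, this is (C5).

\emph{From exploratory rewards to all rewards.} By compactness there is $\alpha>0$ such that, for all $p\in\cP$ and $x,y\in C$, some history from $x$ to $y$ inside $C$ has $p[h]\ge\alpha$. Every certificate in (C5) therefore has $w^i(y)/w^i(x)\le1/\alpha$. After scaling each $w^i$ to equal $1$ at a fixed state, the certificates lie in a fixed compact set on which each $w^i$ is positive. Apply Lemma \ref{lem:lift} and take a limit point as $\epsilon\downarrow0$.\qed

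\subsection{Proof of Corollary \ref{cor:decide}}

Let $\cQ=\QR$. By the preceding proof, the universal DPP holds if and only if every exploratory reward admits a probability vector $\beta$ satisfying \eqref{eq:moments}. Let $W_s^n\subset\R^\cP$ be the span of the vectors $(p[h])_{p\in\cP}$ with $s(h)=s$ and $|h|\le n$. The spaces $(W_s^{n+1})_s$ are determined by $(W_s^n)_s$ and contain them. Their total dimension is at most $|S||\cP|$, so they stabilize by $n=|S||\cP|$.

Only finitely many equations in \eqref{eq:moments} are therefore needed, and they can be chosen independently of $r$. The criterion is then a first-order sentence over the reals, which is decidable \cite{Tarski}. For $\cQ=\QD$, use Theorem \ref{thm:main}(c) and the first-order sentence \eqref{eq:geom}.\qed

\section{Proof of Theorem \ref{thm:undec}}\label{app:undec}

\subsection{Counter Machines as Guarded Moves}

A two-counter machine has finitely many labeled instructions and a halting label. One type of instruction increments a counter and jumps. The other jumps to one label if a counter is zero, and otherwise decrements it and jumps to another label. Whether a machine halts from zero counters is undecidable \cite{Minsky}. We use integer labels, with initial label $0$ and a nonzero halting label.

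A \emph{move} on $z\in\Z^4$ consists of a displacement $d\in\Z^4$ and a guard $\{z_j=n_j:j\in J\}$. It is \emph{legal} at $z$ if its guard holds. Let $z_1,z_2$ be the counters, $z_3$ an auxiliary counter, and $z_4$ the label. Every move tests $z_4$, so a jump is a fixed displacement of $z_4$.

Increments and zero branches are single moves. A nonzero branch on counter $j$, from label $l$ to label $l'$, uses two new labels $l_1,l_2$ and five moves:
\begin{itemize}
\item at $l$, decrease $z_j$ by one and go to $l_1$;
\item at $l_1$, either move one unit from $z_j$ to $z_3$ and stay, or test $z_j=0$ and go to $l_2$;
\item at $l_2$, either move one unit from $z_3$ to $z_j$ and stay, or test $z_3=0$ and go to $l'$.
\end{itemize}
Starting with $z_3=0$, this can be completed legally exactly when $z_j\ge1$. It then lowers $z_j$ by one and restores $z_3=0$. Finally, add a move \textsf{halt} with zero displacement, guarded by the halting label. The machine halts if and only if some sequence of legal moves from $z=0$ ends with \textsf{halt}.

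\subsection{The Robust MDP}

Let $\Lambda=\{0,\pm e_1,\dots,\pm e_4\}\subset\Z^4$. The ten kernels are indexed by $k\in\Lambda\cup\{*\}$. Write $\circ$ for the coordinatewise product in $\R^{10}$. For $\sigma\in\R^\Lambda$, define $b(\sigma)\in\R^{10}$ by
\[
b(\sigma)_*=\sum_{k\in\Lambda}\sigma_k,\qquad b(\sigma)_k=-\sigma_k\quad(k\in\Lambda),
\]
and put $\ell=b(\one)$. The range of $b$ is the set of vectors with zero sum.

Each action $a$ has three vectors $\lambda^a,\psi^a,c^a\in\R^{10}$. There are two kinds of actions.
\begin{itemize}
\item \emph{Transfers.} For each $\sigma\in\{0,\pm\frac12,\pm1\}^\Lambda$, there is an action with $\lambda=\frac23\one$, $\psi=0$ and $c=\frac13b(\sigma)$. It has zero displacement and an empty guard.
\item \emph{Moves.} A move with displacement $d$ has $\lambda_*=\frac23$ and $\lambda_k=\rho\,2^{k\cdot d}$ for $k\in\Lambda$. Here $\rho>0$ is a rational number small enough that all these entries are at most $\frac23$. Its guard determines
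\[
\psi_{\pm e_j}=-2^{\mp n_j}\quad(j\in J),\qquad\psi_0=2|J|+\tfrac18\,1\{a=\textsf{halt}\},
\]
and the other entries of $\psi$ are zero. We set $c=\ell-\lambda\circ\ell+\psi$.
\end{itemize}
All actions are always available, whether or not they are legal.

Let $S=\{\sI,\sG,\sB\}$ and $\gamma=\frac34$. Choose a rational $\eta>0$ with $\eta|c_k^a|<\frac1{18}$ for all $a,k$. At $\sI$ the reward is $0$, and
\[
p^k_{\sI,a}(\sI)=\frac{\lambda^a_k}{\gamma},\qquad
p^k_{\sI,a}(\sG)=\frac12\Big(1-\frac{\lambda_k^a}{\gamma}\Big)+\eta c_k^a,\qquad
p^k_{\sI,a}(\sB)=\frac12\Big(1-\frac{\lambda_k^a}{\gamma}\Big)-\eta c_k^a .
\]
These probabilities are positive. At $\sG$ and $\sB$, one designated action $a^\circ$ returns to $\sI$ with reward $-8$. Every other action stays in place, with reward $1$ at $\sG$ and $-1$ at $\sB$. Each kernel is communicating. Only $\sI$ is uncertain, so $\cP$ is S-rectangular.

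\subsection{The Excess of a Policy}

For an action sequence $\mathbf a=(a_t)$, let $z(t)$ be the sum of its first $t$ displacements. Define
\[
w(0)=\one,\qquad w(t+1)=w(t)\circ\lambda^{a_t},\qquad F(\mathbf a)=\sum_{t\ge0}w(t)\circ c^{a_t}.
\]
For $k\in\Lambda$ we have $w_k(t)=w_0(t)2^{k\cdot z(t)}\le w_*(t)=(2/3)^t$. The first identity gives
\begin{equation}\label{eq:penalty}
w(t)\cdot\psi^{a_t}=w_0(t)\Big[\tfrac18\,1\{a_t=\textsf{halt}\}-\sum_{j\in J}\big(2^{z_j(t)-n_j}+2^{n_j-z_j(t)}-2\big)\Big],
\end{equation}
where the sum runs over the guard of $a_t$. This sum is zero for a legal action and at least $\frac12$ otherwise. Moreover,
\begin{equation}\label{eq:potential}
w(t)\cdot c^{a_t}\le w(t)\cdot\ell-w(t+1)\cdot\ell+w(t)\cdot\psi^{a_t}.
\end{equation}
For moves this is an equality. For transfers it follows from $w\cdot b(\sigma)=\sum_k\sigma_k(w_*-w_k)\le w\cdot\ell$.

We claim that $u^*=(0,4,-4)$. The equations at $\sG$ and $\sB$ are immediate. At $\sI$, action $a$ has one-step value $6\eta c_k^a$ under $p^k$. Take $t=0$ in \eqref{eq:penalty} and \eqref{eq:potential}. Since $\one\cdot\ell=0$, $w(1)\cdot\ell\ge0$, and \textsf{halt} is illegal at $z=0$, we get $\one\cdot c^a\le0$ for every $a$. So no action distribution has positive value under all ten kernels. The transfer $\sigma=0$ has value zero under all of them. This proves the claim for both $\QR$ and $\QD$.

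Using $a^\circ$ at $\sG$ or $\sB$ yields at most $-8+4\gamma=-5$ from that time on, whereas staying forever yields at least $-4$. We may therefore restrict attention to policies that never use $a^\circ$ there. Until the process leaves $\sI$, its history consists only of past actions. Drawing actions from $\pi\in\PiH$ as if the state always remained $\sI$ gives a random sequence $\mathbf a$ whose law does not depend on $k$. By \eqref{eq:excess},
\begin{equation}\label{eq:F}
\cE(\mu,\pi,p^k)=6\eta\,\mu(\sI)\,E[F_k(\mathbf a)].
\end{equation}
Conversely, every fixed sequence $\mathbf a$ is implemented by a deterministic Markov policy.

\subsection{If the Machine Does Not Halt, the DPP Holds}

Summing \eqref{eq:potential} gives $\one\cdot F(\mathbf a)\le\sum_tw(t)\cdot\psi^{a_t}$. If all actions in $\mathbf a$ are legal, none is \textsf{halt}, and this sum is zero. Otherwise let $t$ be the time of the first illegal move. The earlier terms vanish. Since $w_0(i+1)\le\frac23w_0(i)$, equation \eqref{eq:penalty} bounds the sum by
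\[
-\tfrac12w_0(t)+\tfrac18\sum_{i\ge t}w_0(i)\le\big(-\tfrac12+\tfrac38\big)w_0(t)<0.
\]
Thus $\one\cdot F(\mathbf a)\le0$ for every sequence. By \eqref{eq:F}, every policy has nonpositive excess under some kernel. The DPP holds in all four cases.

\subsection{If the Machine Halts, the DPP Fails}

We use expansions in base $3/2$; see \cite{AFS} for such number systems.

\begin{lemma}\label{lem:base}
Every dyadic rational is a finite sum $\sum_{i\ge0}d_i(3/2)^i$ with $d_i\in\{0,\pm1,\pm2\}$.
\end{lemma}
\begin{proof}
Write $x=d_0+\frac32x'$, so that $x'=\frac23(x-d_0)$. If $x=N/2^j$ with $j\ge1$, choose $d_0$ such that $3$ divides $N-2^jd_0$. Then $2^{j-1}x'$ is an integer. If $x$ is a nonzero integer, let $d_0$ be the remainder of $|x|$ modulo $3$, with the sign of $x$. Then $x'$ is an integer and $|x'|\le\frac23|x|$. Repeating these steps reaches $0$.
\end{proof}

Let $\mathbf a^0$ be a legal sequence of moves ending with \textsf{halt}, followed by the transfer $\sigma=\one$ forever. For this sequence, \eqref{eq:potential} is always an equality. By \eqref{eq:penalty}, $\one\cdot F(\mathbf a^0)>0$. We can therefore write
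\[
F(\mathbf a^0)=\epsilon\one-b(\tau)\qquad\text{with }\epsilon>0,\ \tau\in\R^\Lambda.
\]
Place transfers $\sigma^{m-1},\dots,\sigma^0$, in this order, before $\mathbf a^0$. The new sequence $\mathbf a$ satisfies
\[
F(\mathbf a)=\Big(\frac23\Big)^m\Big[\epsilon\one+b\Big(\frac12\sum_{i<m}\Big(\frac32\Big)^i\sigma^i-\tau\Big)\Big].
\]
Apply Lemma \ref{lem:base} in each coordinate, padding with zeros to obtain a common length $m$. It shows that $\frac12\sum_i(3/2)^i\sigma^i$ can be any dyadic vector. Choose this vector so close to $\tau$ that all ten entries of $F(\mathbf a)$ are positive.

By \eqref{eq:F}, a deterministic Markov policy started at $\sI$ then has positive excess under every kernel. The DPP fails in all four cases. The RMDP is computable from the machine, which proves Theorem \ref{thm:undec}.\qed

\end{document}
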